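# A SHORT PROOF OF THE SCALAR REDUCTION FOR REGULARIZED ROBUST LEAST-SQUARES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper gives a short, self-contained proof of the theorem of Sayed, Nascimento, and Cipparrone that reduces a robust least-squares problem, with positive-definite regularization and a convex uncertainty bound, to the minimization of a unimodal function $G(\lambda)$ of one variable. In terms of $t=1/\lambda$, the underlying cost is jointly convex in the unknown vector and in $t$, so that $G(1/t)$ is convex. The original statement needs three amendments, each shown to be necessary by an example: the cost at the left endpoint is defined as a limit, $\lambda=\infty$ is admitted, and $G$ is constant in one explicitly described case. No assumption on the data is added.

**Key words.** Robust least-squares, regularization, min-max, hidden convexity, unimodality.

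**AMS subject classifications.** 15A63, 65K10, 90C25, 90C47.

## 1. INTRODUCTION.

A regularized least-squares estimate is obtained by solving

$$\min_x\ \left[x^TQx+(Ax-b)^TW(Ax-b)\right], \tag{1.1}$$

where $A$ is a real $N\times n$ matrix, $b\in\mathbb R^N$, and the weights $Q>0$ and $W\ge0$ are symmetric. To protect the estimate against errors in $\{A,b\}$, Sayed, Nascimento, and Cipparrone [1] let an opponent perturb the residual, subject to a bound $\phi(x)$ that is convex in $x$. Their main result [1, Thm. 3.1] places the min-max solution on a curve $x^o(\lambda)$ of regularized solutions, at the parameter that minimizes a unimodal function $G(\lambda)$.

The long part of their proof concerns unimodality. It shows that the opponent's Lagrange multiplier is continuous in $x$, using the implicit function theorem at regular points and a chain of estimates at singular points [1, App. A]. It then transfers local minima from one partial minimization to another [1, App. C]. Sayed and Chen [2] also exclude nonglobal local minima of the scalar problem, by what their abstract describes as a Schur complementation argument. The problem with $Q=0$ and $W=I$ had been solved earlier in [3, 4].

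In this paper we use the parameter $t=1/\lambda$. After one singular value decomposition, the cost becomes $x^TQx$ plus a sum of scalar fractions $u^2/p$ whose denominators are affine in $t$. The formula $u^2/p=\sup_s(2us-ps^2)$ then serves twice. First, together with the intermediate value theorem, it evaluates the opponent's maximum. Second, it shows that the cost is jointly convex in $(x,t)$, from which existence, uniqueness, and unimodality follow in a few lines. We need neither the continuity of a multiplier nor any derivative of $G$, and we do not use Schur complements, the S-lemma, or a duality theorem.

The ingredients are classical. The inner maximization is a trust-region problem, and the two cases in the proof of Lemma 3.1 are its familiar easy and hard cases [5]; see [6] for a recent account aimed at min-max control. Diagonalization is used to expose hidden convexity in such problems in [7, 8]. The convexity of $u^2/p$, and of partial minima of convex functions, is textbook material [9, Ch. 3]. The closest antecedent of our parametrization is the semidefinite programming approach of El Ghaoui and Lebret [3] to norm-bounded matrix perturbations, in which the constraints are jointly affine in $x$ and in a scaling variable akin to $t$. Our contribution is to use this parametrization to prove the whole theorem of [1], for every convex $\phi$.

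Read literally, the statement in [1] is false for some admissible data. We prove it under its original hypotheses, with the three amendments described in Sec. 2.2. Appendix A shows that none of them can be dropped.

## 2. PROBLEM FORMULATION.

Let $H$ be an $N\times m$ matrix and let $\phi:\mathbb R^n\to[0,\infty)$ be convex, hence continuous. The robust version of (1.1) is

$$\min_x\ \max_{\|y\|\le\phi(x)}\ \left[x^TQx+R(x,y)\right], \tag{2.1}$$

where

$$R(x,y)\triangleq(Ax-b+Hy)^TW(Ax-b+Hy).$$

Norms are Euclidean for vectors and spectral for matrices. The further assumptions $H\neq0$ and $\phi\not\equiv0$ of [1] will not be needed.

**2.1. The Scalar Cost.** Put $\omega\triangleq\|H^TWH\|$. For $\omega<\lambda<\infty$ define, as in [1],

$$\begin{aligned}
W(\lambda)&\triangleq W+WH(\lambda I-H^TWH)^{-1}H^TW,\\
C(x,\lambda)&\triangleq(Ax-b)^TW(\lambda)(Ax-b)+\lambda\phi^2(x).
\end{aligned} \tag{2.2}$$

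At $\lambda=\omega$ and $\lambda=\infty$, define $C(x,\lambda)\in[0,\infty]$ as the limit of (2.2) with $x$ fixed. The scalar cost is

$$G(\lambda)\triangleq\inf_x\ \left[x^TQx+C(x,\lambda)\right],\qquad \omega\le\lambda\le\infty. \tag{2.3}$$

It is finite except possibly at the two endpoints.

**2.2. Amendments to the Original Statement.** The first amendment concerns $\lambda=\omega$, where [1] replaces the inverse in (2.2) by a pseudo-inverse. The diagonal form in Sec. 3.1 shows that our limit equals the pseudo-inverse expression when

$$H^TW(Ax-b)\in\operatorname{range}(\omega I-H^TWH), \tag{2.4}$$

and equals $+\infty$ otherwise. Condition (2.4) says that the linear equation in [1, Eq. (3.3)], from which that expression was derived, has a solution at $\lambda=\omega$. Our definition retains this condition.

The second amendment admits $\lambda=\infty$. There the limit is $R(x,0)$ if $\phi(x)=0$, and $+\infty$ otherwise.

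The third records the one case, (3.7) below, in which $G$ is constant and therefore has more than one minimizer.

## 3. SOLUTION OF THE OPTIMIZATION PROBLEM.

We assume $\omega>0$ in Secs. 3.1–3.3. When $\omega=0$ the opponent has no influence, and we deal with this case in the proof of Theorem 3.2.

**3.1. A Change of Variables.** Padding the data with zero rows or columns changes neither (2.1) nor $C(x,\lambda)$, so we may take $m=N$. Introduce the singular value decomposition

$$W^{1/2}H=U\Sigma V^T,\qquad \Sigma=\operatorname{diag}(\sigma_i),\qquad \sigma_1^2=\omega.$$

Let $r=r(x)\triangleq U^TW^{1/2}(Ax-b)$, and rename $V^Ty$ as $y$, which preserves its norm. Then

$$R(x,y)=\|r+\Sigma y\|^2,\qquad W(\lambda)=W^{1/2}U\operatorname{diag}\Big(1+\frac{\sigma_i^2}{\lambda-\sigma_i^2}\Big)U^TW^{1/2}. \tag{3.1}$$

With $t=1/\lambda$ ranging over $\mathcal T\triangleq[0,1/\omega]$, we obtain

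$$C(x,1/t)=\frac{\phi^2(x)}{t}+\sum_i\frac{r_i^2(x)}{1-t\sigma_i^2}. \tag{3.2}$$

Here $0/0=0$, and $u^2/0=+\infty$ for $u\ne0$. These conventions give exactly the limits at the endpoints of $\mathcal T$. With the same conventions,

$$\frac{u^2}{p}=\sup_{s\in\mathbb R}\ (2us-ps^2)\qquad\text{for all } p\ge0, \tag{3.3}$$

and the supremum may be restricted to $s\ge0$ when $u\ge0$.

**3.2. The Maximization Problem.** We first show that (3.2) bounds the worst-case residual for every $t$, with equality for some $t$.

LEMMA 3.1 (Worst-case residual). *For every $x$,*

$$\max_{\|y\|\le\phi(x)}R(x,y)=\min_{t\in\mathcal T}\ C(x,1/t). \tag{3.4}$$

*Proof.* Write $\phi=\phi(x)$. Let $\|y\|\le\phi$ and $t\in\mathcal T$, and put $z=r+\Sigma y$. Taking $s=\sigma_iz_i$ and $s=z_i$, respectively, in (3.3) gives

$$\frac{y_i^2}{t}+\frac{r_i^2}{1-t\sigma_i^2}\ \ge\ 2(\sigma_iy_i+r_i)z_i-z_i^2\ =\ z_i^2 .$$

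Summing over $i$ yields $C(x,1/t)\ge R(x,y)$.

For equality, it suffices to find $t\in\mathcal T$ and a vector $z$ such that

$$(I-t\Sigma^2)z=r,\qquad t\|\Sigma z\|=\phi. \tag{3.5}$$

Indeed, $y=t\Sigma z$ then satisfies $\|y\|=\phi$ and $r+\Sigma y=z$, so that

$$C(x,1/t)=t\|\Sigma z\|^2+\sum_i(1-t\sigma_i^2)z_i^2=\|z\|^2=R(x,y).$$

For $0\le t<1/\omega$, the first equation in (3.5) determines $z=z(t)$. The function $t\|\Sigma z(t)\|$ is continuous and vanishes at $t=0$. If it takes the value $\phi$, we are done. Otherwise it stays below $\phi$, which forces $r_i=0$ whenever $\sigma_i^2=\omega$. Hence $z(t)$ has a limit $z$ as $t\uparrow1/\omega$. At $t=1/\omega$, this limit satisfies the first equation and $t\|\Sigma z\|\le\phi$. That equation now leaves $z_1$ free, so we increase $|z_1|$ until the second equation holds. $\square$

**3.3. The Minimization Problem.** By (3.3), each fraction in (3.2) is the supremum of a family of the form

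$$2s\,\phi(x)-ts^2\quad(s\ge0)\qquad\text{or}\qquad 2s\,r_i(x)-(1-t\sigma_i^2)s^2\quad(s\in\mathbb R).$$

All these functions are continuous and convex in the pair $(x,t)$. Therefore $C(x,1/t)$ is *jointly convex and lower semicontinuous* on $\mathbb R^n\times\mathcal T$, and so is

$$F(x,t)\triangleq x^TQx+C(x,1/t). \tag{3.6}$$

Since $Q>0$ and $C\ge0$, the sublevel sets of $F$ are compact. Moreover, where it is finite, $F$ is strictly convex along every segment on which $x$ varies. We draw four conclusions.

a) For fixed $t$ with $G(1/t)<\infty$, the function $F(\cdot,t)$ has exactly one minimizer, denoted by $x^o(1/t)$.

b) $F$ attains its minimum, and all minimizing pairs $(x,t)$ have the same first component, $\hat x$. Minimizing first over $t$ and using (3.4) shows that $\hat x$ is the unique solution of (2.1). Minimizing first over $x$ shows that $G$ attains its minimum, and that $x^o(\lambda^o)=\hat x$ for every minimizer $\lambda^o$.

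c) The function $G(1/t)=\inf_xF(x,t)$ is convex in $t$, as one sees by evaluating $F$ on the segment joining two pairs $(x^o(1/t),t)$. Hence every local minimizer of $G$ is global.

d) Suppose that $G$ has two minimizers. By b), so does $F(\hat x,\cdot)$. As a function of $t$ in the interior of $\mathcal T$, the fraction $\phi^2/t$ is strictly convex unless $\phi=0$, and $r_i^2/(1-t\sigma_i^2)$ is strictly convex unless $\sigma_ir_i=0$. Since $V\Sigma r=H^TW(Ax-b)$, we must have

$$\phi(\hat x)=0\qquad\text{and}\qquad H^TW(A\hat x-b)=0. \tag{3.7}$$

Conversely, (3.7) makes $F(\hat x,\cdot)$ constant. Then $\min F\le G(1/t)\le F(\hat x,t)=\min F$ for all $t$, so $G$ is constant.

**3.4. Statement of Solution in the General Case.** Collecting these facts gives the amended form of [1, Thm. 3.1].

THEOREM 3.2 (Solution). *Let $Q>0$ and $W\ge0$, let $\phi:\mathbb R^n\to[0,\infty)$ be convex, and let $\{A,b,H\}$ be arbitrary. Define $C$ and $G$ for $\lambda\in[\omega,\infty]$ as in Sec. 2.1, with $C$ given by its limits at the endpoints. Then (2.1) has exactly one solution $\hat x$, and the following hold.*

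1. *Whenever $G(\lambda)$ is finite, and in particular for $\omega<\lambda<\infty$, the infimum in (2.3) is attained at a single point $x^o(\lambda)$.*

2. *If $\phi^2$ is differentiable and $\omega<\lambda<\infty$, then $x^o(\lambda)$ is the only solution of*
$$\left[Q+A^TW(\lambda)A\right]x+\tfrac12\lambda\nabla\phi^2(x)=A^TW(\lambda)b. \tag{3.8}$$

3. *$G$ attains its minimum on $[\omega,\infty]$. This minimum is the optimal value of (2.1), and $\hat x=x^o(\lambda^o)$ for every minimizer $\lambda^o$.*

4. *$G(1/t)$ is convex in $t$, and every local minimizer of $G$ is global.*

5. *The minimizer $\lambda^o$ is unique unless (3.7) holds, in which case $G$ is constant.*

*Proof.* Equation (3.8) says that the gradient of the strictly convex cost in (2.3) vanishes, so item 2 follows from item 1. For $\omega>0$, all other assertions were established in a)–d).

Now let $\omega=0$. Then $W^{1/2}H=0$, so $R(x,y)=R(x,0)$ and $C(x,\lambda)=R(x,0)+\lambda\phi^2(x)$. Thus (2.1) coincides with (1.1), its unique solution is $\hat x=x^o(0)$, and

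$$G(0)\le G(\lambda)\le G(0)+\lambda\phi^2(\hat x),$$

where $\infty\cdot0=0$. The arguments for a) and c) apply on $\mathcal T=[0,\infty)$. They give items 1 and 4, since the display shows that $\inf_{\lambda>0}G(\lambda)=G(0)$. If $G(\lambda)=G(0)$ for some $\lambda>0$, then $x^o(\lambda)$ solves (1.1) and is a zero of $\phi$. Hence $x^o(\lambda)=\hat x$ and (3.7) holds. Conversely, under (3.7) the display shows that $G$ is constant. This gives items 3 and 5. $\square$

The second and third amendments matter only if $\phi(\hat x)=0$. Indeed, when $\phi(\hat x)>0$, condition (3.7) fails and $C(\hat x,\infty)=\infty$, so $\lambda^o$ is unique and finite.

The first amendment matters only if the minimizer of the pseudo-inverse cost at $\lambda=\omega$ violates (2.4). If it satisfies (2.4), then it equals $x^o(\omega)$, and our $G$ agrees with that of [1] on all of $[\omega,\infty)$. Item 2 then also holds at $\lambda=\omega$, with the pseudo-inverse.

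**3.5. Two Special Cases.** For the factored uncertainties of [1], $\phi(x)=\|E_ax-E_b\|$. Equation (3.8) is then linear, and for $\omega<\lambda<\infty$ it gives

$$x^o(\lambda)=\left[Q+\lambda E_a^TE_a+A^TW(\lambda)A\right]^{-1}\left[A^TW(\lambda)b+\lambda E_a^TE_b\right].$$

For bounded uncertainties, $H=I$ and $\phi(x)=\eta\|x\|+\eta_b$ with $\eta,\eta_b\ge0$. Here $\phi^2$ may fail to be differentiable at the origin, which does not affect items 1 and 3–5. If $\eta_b>0$, then $\lambda^o$ is unique and finite.

## 4. CONCLUDING REMARKS.

The term $\lambda\phi^2(x)$ is in general not jointly convex in $(x,\lambda)$, but it is jointly convex in $(x,1/\lambda)$. The same is true of the reweighted residual in the latter variables. This explains the unimodality of $G$ and removes the need for Appendices A.2 and C of [1]. When $\omega>0$, it also turns the search for $\lambda^o$ into a convex minimization over the bounded interval $[0,1/\omega]$.

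## Appendix A. Necessity of the amendments.

The examples below are not used in the proof. All are scalar, with $Q=W=A=H=1$, and all satisfy the hypotheses of [1, Thm. 3.1]. The worst-case cost is

$$x^2+\big(|x-b|+\phi(x)\big)^2.$$

We have $\omega=1$ and $W(\lambda)=\lambda/(\lambda-1)$ for $\lambda>1$, whereas the pseudo-inverse gives $W(1)=1$.

**A.1. The left endpoint.** Let $b=3$ and $\phi\equiv1$. Then $\hat x=2$, with cost $8$. For $\lambda>1$,

$$G(\lambda)=\lambda+\frac{9\lambda}{2\lambda-1},$$

which has its minimum value $8$ at $\lambda=2$. At $\lambda=1$, the pseudo-inverse cost without (2.4) is $x^2+(x-3)^2+1$. Its minimum is $11/2<8$, attained at $x=3/2$. The unamended procedure therefore returns the wrong estimate, and its scalar cost has a nonglobal local minimum at $\lambda=2$.

**A.2. The right endpoint.** Let $b=1$ and $\phi(x)=|x|$. The worst-case cost is at least $x^2+1$ and equals $1$ at the origin, so $\hat x=0$. However,

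$$x^o(\lambda)=\frac{\lambda}{\lambda^2+\lambda-1}\ne0\qquad\text{for } 1\le\lambda<\infty,$$

and the pseudo-inverse cost at $\lambda=1$ is minimized at $x=1/3$. Under either definition, no finite $\lambda$ produces $\hat x$.

**A.3. A constant scalar cost.** Let $b=0$ and $\phi(x)=|x|$. Under either definition, $x^o(\lambda)=0$ and $G(\lambda)=0$ for every $\lambda$. The minimizer of $G$ is therefore not unique.
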